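# Change Point Attribution in Pairwise Comparison Data with Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which change points of the piecewise stationary covariate-assisted ranking estimation (PS-CARE) model are changes in the covariate effects, and which affect only the item-specific scores. With $n$ items and $T$ uniformly scheduled comparisons, a change of fixed size can be detected once $T\gg\sqrt n$. Attributing it takes far more data. We prove that changes of every fixed size can be attributed if and only if $T\ge n^{1-o(1)}$, a range that includes samples in which almost no item is ever compared. When $T=o(n\log n)$, no procedure attains any polynomial rate. When $T$ exceeds a constant multiple of $n\log n$, the parametric rate $T^{-1/2}$ is attained. The upper bounds come from one family of polynomial estimators, which can be approximated in polynomial time. The lower bounds rest on a nonlinear form of moment matching, indexed by trees.

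## 1 Introduction

Rankings of teams, products and search results are often built from pairwise comparisons. The usual starting point is the Bradley–Terry–Luce (BTL) model (Bradley and Terry, 1952; Luce, 1959), which gives item $i$ a score $\theta_i$ and sets
$$
\mathbb P(i\text{ beats }j)=\frac{e^{\theta_i}}{e^{\theta_i}+e^{\theta_j}}. \tag{1}
$$
Fang et al. (2026) survey its recent theory. The CARE model of Fan, Hou and Yu (2024) writes $\theta_i=\alpha_i+z_i^\top\beta$, where $z_i$ holds the covariates of item $i$ and $\alpha_i$ is what they leave unexplained.

Scores can also shift abruptly. Li, Rinaldo and Wang (2022) locate such shifts in the BTL model. Han and Lee (2024) introduce the PS-CARE model, in which both $\alpha$ and $\beta$ may jump, and estimate the change points by minimum description length (MDL). They apply it to basketball teams, with salary, three-point accuracy and rebounds as covariates.

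This model invites a further question. When the league changed, did the value of three-point shooting change, or did some teams simply get better and others worse? We call this *attribution*. The MDL criterion does not address it, because its maximized likelihood does not depend on the covariates (Section 2.1).

This paper determines how many comparisons attribution needs. Let $\kappa^*$ be the smallest jump in $\beta$ that can be reliably told apart from arbitrary jumps in $\alpha$. Its behavior is as follows.

| Number of comparisons | Size of $\kappa^*$ |
|---|---|
| $T\le n^{1-\gamma}$ for a fixed $\gamma>0$ | bounded away from zero |
| $n^{1-o(1)}\le T=o(n\log n)$ | tends to zero, more slowly than any power of $T$ |
| $T\ge C_0\,n\log n$ | of order $T^{-1/2}$ |

Unobserved items do not explain the first two rows. If the score differences were observed with additive noise, regressing them on $z_i-z_j$ would estimate $\beta$ at rate $T^{-1/2}$ for every $n$. The obstacle is the nonlinearity of (1).

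The closest earlier guarantees require considerably more data. In our normalization, Theorem 4 of Fan et al. (2024) bounds the error of the maximum likelihood estimate of $\beta$ by order $\sqrt{n\log n/T}$, provided $T\gtrsim n\log n$. The expansion in their Theorem 7 has a remainder of order $n\log n/T$, so it gives the parametric rate when $T\gtrsim n^2\log^2n$. To find a jump of size $\kappa$ in $\beta$ alone, Li et al. (2022) require $T\kappa^2\gg n\log(nT)$, and they do not consider its type.

We draw on several existing ideas. Polynomial approximation paired with moment matching is a standard approach to functional estimation (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011), and Tian, Kong and Valiant (2017) use moments to learn populations of binomial parameters. Kong and Valiant (2018) use high-order U-statistics to estimate a regression functional from fewer observations than dimensions. High-order bias corrections are developed by Zhou, Li and Zhang (2021), and for panel and network data by Bonhomme, Jochmans and Weidner (2026).

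Two further steps are needed here. The upper bound requires a polynomial approximation of an implicitly defined map on $\mathbb R^n$, with constants free of $n$. In the lower bound, items with unknown scores play each other, so the likelihood is nonlinear in the prior and the usual duality between approximation and moment matching does not apply.

Section 2 sets up the problem. Section 3 derives the estimator and states the main results, and Section 4 turns the estimator into an algorithm. Section 5 concludes. All proofs are in the appendix.

## 2 Model Formulation

This section recalls the CARE model and then defines the change points of interest.

### 2.1 The CARE Model

Let $Z=[z_1,\dots,z_n]^\top\in\mathbb R^{n\times d}$ be the known covariate matrix. The model is $\theta=\alpha+Z\beta$, with the identifying constraints $\mathbf 1^\top\alpha=0$ and $Z^\top\alpha=0$. We standardize the covariates so that
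$$
Z^\top\mathbf 1=0,\qquad Z^\top Z=nI_d .
$$
Standardizing leaves $\alpha$ unchanged and transforms $\beta$ invertibly. It gives
$$
\beta=Z^\top\theta/n,\qquad \|Z^\top v/n\|_2\le \|v\|_2/\sqrt n\le\|v\|_\infty\quad\text{for all }v. \tag{2}
$$
Every centered $\theta$ arises from exactly one pair $(\alpha,\beta)$. Hence the CARE and BTL models have the same maximized likelihood, and the covariates enter the criterion of Han and Lee (2024) only through the number $d$ in its penalty.

### 2.2 Covariate Change Points

At each time $t=1,\dots,T$, an ordered pair $(i_t,j_t)$ of distinct items is drawn uniformly at random. Its outcome follows (1), and we set $y_t=1$ if $i_t$ wins and $y_t=0$ otherwise. Different times are independent. This is the sampling scheme of Li et al. (2022) and Han and Lee (2024) on the complete graph.

There are $K\ge0$ unknown change points $0=\tau_0<\tau_1<\dots<\tau_K<\tau_{K+1}=T$. On the $k$-th segment $\{\tau_{k-1}+1,\dots,\tau_k\}$ the scores are $\theta^{(k)}=\alpha^{(k)}+Z\beta^{(k)}$.

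We call $\tau_k$ a *covariate change point* if $\beta^{(k+1)}\ne\beta^{(k)}$, and we call $\|\beta^{(k+1)}-\beta^{(k)}\|_2$ its size. The goal is to estimate the number $J$ of covariate change points and to identify them. The vector $\alpha$ is free to jump at every change point.

## 3 Change Point Attribution using Polynomial Estimators

### 3.1 Derivation of the Estimator

Consider $m$ comparisons from one segment, with scores in
$$
\Theta_B=\{\theta:\ \mathbf 1^\top\theta=0,\ \max_i\theta_i-\min_i\theta_i\le B\}.
$$
Let $e_1,\dots,e_n$ be the standard basis, let $h(x)=\tanh(x/2)$, and let $\bar\phi$ denote the mean of the entries of a vector $\phi$. Define
$$
X_t=\frac{n-1}{2}(2y_t-1)(e_{i_t}-e_{j_t}),\qquad 
\Psi_i(\phi)=\frac1n\sum_{j=1}^nh(\phi_i-\phi_j)+\frac{\bar\phi}{2}.
$$
Direct calculation gives
$$
\mathbb EX_t=\Psi(\theta)=:\mu,\qquad 
\operatorname{Cov}(X_t)\preceq\mathbb EX_tX_t^\top=\frac{n-1}2\Big(I-\frac{\mathbf 1\mathbf 1^\top}n\Big)\preceq\frac n2I. \tag{3}
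$$
The map $\Psi$ is injective. Writing $\Phi$ for its inverse, the target is $\beta=Z^\top\Phi(\mu)/n$.

Expand $\Phi=\sum_{j\ge1}\Phi_j$ at the origin, with $\Phi_j$ homogeneous of degree $j$. The even terms vanish, and the first two odd terms are
$$
\Phi_1(x)=2x,\qquad \Phi_3(x)_i=\frac{2}{3n}\sum_l(x_i-x_l)^3 .
$$
We do not rely on this series converging at $\mu$. Instead we reweight it by a change of variable of the kind used by Barvinok (2016) for partition functions. With the constant $b=b(B)$ of Lemma 2, put
$$
\varphi(\zeta)=-b\log\{1-(1-e^{-1/b})\zeta\},\qquad 
c_{q,j}=\sum_{l\le q}[\zeta^l]\,\varphi(\zeta)^j,\qquad 
P_q=\sum_{j=1}^qc_{q,j}\Phi_j ,
$$
where $[\zeta^l]$ extracts a Taylor coefficient. The coefficients of $\varphi$ are nonnegative and $\varphi(1)=1$, so $0\le c_{q,j}\le1$.

Let $\Phi_j[\cdot,\dots,\cdot]$ be the symmetric multilinear form of $\Phi_j$, and let $(m)_j=m(m-1)\cdots(m-j+1)$. Our estimator is the following unbiased estimate of $Z^\top P_q(\mu)/n$:
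$$
\hat\beta=\frac1nZ^\top\sum_{j=1}^q\frac{c_{q,j}}{(m)_j}\sum_{t_1,\dots,t_j\text{ distinct}}\Phi_j[X_{t_1},\dots,X_{t_j}]. \tag{4}
$$
It needs no pilot estimate, and it is defined even when the observed comparison graph is disconnected.

### 3.2 Theoretical Properties

We let $n\to\infty$ and $T=T_n\to\infty$. The dimension $d$ and the constants below are fixed.

**Assumption 1.** Every $\theta^{(k)}$ belongs to $\Theta_B$, where $B>0$.

This is the usual condition of bounded dynamic range. The constant $B$ need not be small.

**Assumption 2.** Every segment has length at least $\epsilon_\lambda T$, where $0<\epsilon_\lambda\le1/3$.

**Assumption 3.** The covariates satisfy $\max_i\|z_i\|_2\le A$.

Assumptions 2 and 3 are the spacing and incoherence conditions of Han and Lee (2024). Assumption 3 is used only for the lower bounds, which hold for *every* sequence of covariate matrices satisfying it.

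Let $\mathcal M(\kappa)$ be the class of models satisfying Assumptions 1 and 2 in which every covariate change point has size at least $\kappa$. Fix $\delta\in(0,1/4]$ and define
$$
\kappa^*=\inf\Big\{\kappa>0:\ \text{some estimator }\hat J\text{ has }\sup_{\mathcal M(\kappa)}\mathbb P(\hat J\ne J)\le\delta\Big\}.
$$

**Theorem 1.** Under Assumptions 1–3:

(a) $\kappa^*\to0$ if and only if $\liminf\log T/\log n\ge1$.

(b) $\kappa^*=O(T^{-c})$ for some $c>0$ if and only if $\liminf T/(n\log n)>0$.

(c) There is $C_0=C_0(B,\epsilon_\lambda)$ such that $\kappa^*\asymp T^{-1/2}$ whenever $T\ge C_0\,n\log n$.

For example, $T=n/\log n$ comparisons suffice to attribute jumps of any fixed size, although a vanishing fraction of the items ever play. Yet $T=n\sqrt{\log n}$ comparisons do not suffice for jumps of size $n^{-0.01}$.

Theorem 1 rests on the next two results.

**Theorem 2.** There are $C\ge1$ and $\rho\in(0,1)$, depending only on $B$, such that for all $n\ge2$, $q\ge1$, $m\ge2q$ and $\theta\in\Theta_B$, the estimator (4) satisfies
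$$
\mathbb E\|\hat\beta-\beta\|_2^2\le C\rho^{2q}+\frac{Cd}{m}\max\Big\{1,\frac{Cqn}{m}\Big\}^{q-1}.
$$

**Theorem 3.** For every $\gamma\in(0,1/2)$ there is $c=c(\gamma,A,B)>0$ such that
$$
\inf_{\hat J}\sup_{\mathcal M(\kappa)}\mathbb P(\hat J\ne J)\ge\frac12-o(1)
$$
in each of the following cases:

(a) $T\le n^{1-\gamma}$ and $\kappa=c$;

(b) $T\le c\,n\log n$ and $\kappa=n^{-\gamma}$.

This remains true if $\lfloor T/2\rfloor$ is known to be the only possible change point.

Detection is much easier. The following is a routine application of a quadratic statistic of the type studied by Chen and Qin (2010).

**Proposition 1.** If $T\kappa^2/\sqrt n\to\infty$, then $K=0$ can be tested against the models in $\mathcal M(\kappa)$ with $J\ge1$, with both error probabilities tending to zero uniformly.

Thus for $T=n^{3/4}$ there are covariate changes of constant size that are detected with probability tending to one, but whose type cannot be decided better than by guessing.

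## 4 Practical Computation

The change points are unknown, so we apply (4) on a grid of blocks. A block that straddles a change point may give an arbitrary estimate. Algorithm 1 therefore uses an estimate only if the next block confirms it.

**Algorithm 1.** The inputs are the data, a jump size $\kappa$ and a block length $m\le\epsilon_\lambda T/3$.

1. For $l=1,\dots,\lfloor T/m\rfloor$, compute an estimate $\hat\beta_l$ from the block $I_l=\{(l-1)m+1,\dots,lm\}$.
2. Keep the indices $l<\lfloor T/m\rfloor$ with $\|\hat\beta_l-\hat\beta_{l+1}\|_2\le\kappa/8$.
3. Report $[lm,l'm)$ whenever $l<l'$ are successive kept indices and $\|\hat\beta_l-\hat\beta_{l'}\|_2>\kappa/2$.
4. Return the reported intervals and their number $\hat J$.

**Proposition 2.** Suppose the estimator in Step 1 has mean squared error at most $\mathcal R$ on $m$ comparisons, uniformly over $\Theta_B$. For every model in $\mathcal M(\kappa)$, the following holds with probability at least $1-256\,T\mathcal R/(m\kappa^2)$. We have $\hat J=J$, each reported interval has length at most $3m$, and each contains exactly one change point, which is a covariate change point.

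Proposition 2 applies to any estimator. Consequently the thresholds in Theorem 1 also govern the minimax estimation of $\beta$ in the ordinary CARE model.

The sum in (4) has up to $m^q$ terms, but they need not be enumerated. Draw independent weights $w_t=2e^{\mathrm i\omega_t}$, where $\omega_t$ has density $(1+\cos\omega)/(2\pi)$ on $[-\pi,\pi]$. Then $\mathbb Ew_t=1$, and $\mathbb Ew_t^j=0$ for $j\ge2$. Averaging over the weights therefore removes every term with a repeated index, so given the data,
$$
\tilde\beta=\frac1nZ^\top\operatorname{Re}\sum_{j=1}^q\frac{c_{q,j}}{(m)_j}\Phi_j\Big(\sum_tw_tX_t\Big)
$$
has expectation $\hat\beta$.

**Proposition 3.** One replicate $\tilde\beta$ takes $n^2q^{O(1)}$ arithmetic operations, up to a constant factor, plus $O(m)$. In the setting of Theorem 2, the average of $R$ replicates differs from $\hat\beta$ by at most $nC^q(1+qn/m)^{2q}/R$ in mean square, where $C=C(B)$.

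The proof of Theorem 1 uses either a fixed $q$, or $q=O(\log T)$ with $qn\le m$. In both cases, polynomially many replicates make the Monte Carlo error negligible.

## 5 Concluding Remarks

This paper separates detecting a PS-CARE change point from attributing it to the covariates. Attribution of arbitrarily small fixed jumps becomes possible at $n^{1-o(1)}$ comparisons. Polynomial and parametric rates both first appear at order $n\log n$. The lower bounds hold with a known location, and the upper bounds hold with unknown number and locations.

Some questions remain open. We have not found the exact size of $\kappa^*$ below $n\log n$. For $T\asymp n^{1-\gamma}$ with small $\gamma$, the proofs place its limit points between $\exp(-e^{C/\gamma})$ and $Ce^{-c/\gamma}$. The results concern uniform sampling on the complete graph. Finally, the constants deteriorate quickly with $B$, and we make no claim about numerical performance in small leagues.

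## Appendix A: Proofs and Technical Details

Lemmas 1–4 give the upper bound and Lemmas 5–7 give the lower bound. The constant $C$ may change from line to line. In Lemmas 1–4 it depends only on $B$.

### A.1 Lemmas

The first lemma is in the spirit of the parameter bounds of Chatterjee, Diaconis and Sly (2011) for graphs with given degrees.

**Lemma 1.** The map $\Psi$ is injective on $\mathbb R^n$. For $\theta\in\Theta_B$ and $s\in[0,1]$, the equation $\Psi(\phi)=s\Psi(\theta)$ has a real solution, and $\|\phi\|_\infty\le C$.

*Proof.* The map $\Psi$ is the gradient of the strictly convex and coercive function
$$
V(\phi)=\frac2n\sum_{i<j}\log\cosh\frac{\phi_i-\phi_j}{2}+\frac n4\bar\phi^2,
$$
so it is injective. Let $\mu=\Psi(\theta)$. For $s=1$ take $\phi=\theta$. For $s<1$, the function $s\{V(\phi)-\mu^\top\phi\}+(1-s)V(\phi)$ is coercive, because its first term is minimized at $\theta$. Its minimizer solves $\Psi(\phi)=s\mu$. Summing the coordinates gives $\bar\phi=0$.

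Taking the inner product of the equation with $\phi$ yields
$$
\sum_{i,j}|\phi_i-\phi_j|\,h(|\phi_i-\phi_j|)=s\sum_{i,j}(\phi_i-\phi_j)h(\theta_i-\theta_j)\le h(B)\sum_{i,j}|\phi_i-\phi_j|.
$$
Put $p=1-h(B)>0$. Since $x\{1-h(x)\}=2x/(1+e^x)\le1$, we obtain
$$
\frac1n\sum_j|\phi_j|\le\frac1{n^2}\sum_{i,j}|\phi_i-\phi_j|\le\frac1p .
$$
Thus $|\phi_j|>4/p^2$ for at most $np/4$ indices $j$.

For any $i$ we have $n^{-1}\sum_j\{1-h(\phi_i-\phi_j)\}=1-s\mu_i\ge p$. The exceptional indices contribute at most $p/2$ to this average. Hence some $j$ with $|\phi_j|\le4/p^2$ satisfies
$$
2e^{-(\phi_i-\phi_j)}\ge1-h(\phi_i-\phi_j)\ge p/2 .
$$
So $\phi_i\le4/p^2+\log(4/p)$. The bound on $-\phi_i$ follows by symmetry. ∎

**Lemma 2.** Let $\mathcal S=\{s\Psi(\theta):\theta\in\Theta_B,\ 0\le s\le1\}$. There is $b=b(B)\in(0,1/2]$ such that $\Phi$ extends holomorphically to
$$
\Omega=\{x\in\mathbb C^n:\ \|x-x_0\|_\infty<4b\text{ for some }x_0\in\mathcal S\}.
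$$
On $\Omega$ we have $\|\Phi(x)\|_\infty\le C$ and $\|\Phi'(x)\|_{2\to2}\le C$.

*Proof.* Fix $x_0\in\mathcal S$, and let $\phi^0=\Phi(x_0)$ and $H=\Psi'(\phi^0)$. By Lemma 1, all $h'(\phi^0_i-\phi^0_j)$ are at least some $c=c(B)>0$. For real vectors, the equation $Hu=v$ reads
$$
\frac1n\sum_jh'(\phi_i^0-\phi_j^0)(u_i-u_j)+\frac{\bar u}2=v_i .
$$
Averaging over $i$ gives $\bar u=2\bar v$. At an index maximizing $u_i$ we get $c(u_i-\bar u)\le v_i-\bar v$, and the reverse inequality holds at a minimizing index. Hence $\|H^{-1}\|_{\infty\to\infty}\le M:=2+2/c$. This norm is the largest absolute row sum, so the bound also holds over $\mathbb C$.

The function $h''$ is bounded on the strip $|\operatorname{Im}x|\le1$. So there is $a=a(B)\in(0,1/2]$ such that
$$
\|\Psi'(\phi)-H\|_{\infty\to\infty}\le\frac1{2M}\quad\text{for complex }\phi\text{ with }\|\phi-\phi^0\|_\infty\le a .
$$
Put $4b=a/(2M)$. If $\|x-x_0\|_\infty<4b$, then $\phi\mapsto\phi-H^{-1}\{\Psi(\phi)-x\}$ maps this polydisc into itself and contracts by the factor $1/2$. Its iterates from $\phi^0$ converge uniformly in $x$. The limit is a holomorphic local inverse of $\Psi$. It is real for real $x$, it is bounded by $C$, and its derivative has $\infty\to\infty$ norm at most $2M$.

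If the domains of two such local inverses meet, their intersection is convex and contains a nonempty open subset of $\mathbb R^n$. The inverses agree on that subset by injectivity, and hence on the whole intersection. This defines $\Phi$ on $\Omega$.

Finally, $\Phi'(x)=\Psi'(\Phi(x))^{-1}$ is symmetric. Its $1\to1$ and $\infty\to\infty$ norms are therefore equal, and they bound its $2\to2$ norm. ∎

**Lemma 3.** There is $\rho=\rho(B)\in(0,1)$ such that, for $\theta\in\Theta_B$ and $\mu=\Psi(\theta)$,
$$
\|P_q(\mu)-\theta\|_\infty\le C\rho^q,\qquad 
\sup_{x\in\mathbb C^n,\ \|x-\mu\|_\infty\le b}\|P_q'(x)\|_{2\to2}\le C .
$$

*Proof.* Let $\rho=(1-e^{-1/b})/(1-e^{-1-1/b})$. For $|\zeta|\le1/\rho$, the number $1-(1-e^{-1/b})\zeta$ has positive real part and modulus in $[e^{-1-1/b},2]$. Therefore
$$
-b\log2\le\operatorname{Re}\varphi(\zeta)\le1+b,\qquad|\operatorname{Im}\varphi(\zeta)|\le\pi b/2,
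$$
and $|\varphi(\zeta)-s|<2b$ for some $s\in[0,1]$. If $\|x-\mu\|_\infty\le b$, then $\|x\|_\infty\le3/2$, so $\|\varphi(\zeta)x-s\mu\|_\infty<3b+b$. Thus $\varphi(\zeta)x\in\Omega$.

By Lemma 2, $G(\zeta,x)=\Phi(\varphi(\zeta)x)$ is holomorphic for these $\zeta$ and $x$, with $\|G\|_\infty\le C$ and $\|\partial_xG\|_{2\to2}\le C$. Write $G=\sum_{l\ge1}G_l(x)\zeta^l$. Cauchy's estimates give
$$
\|G_l(x)\|_\infty\le C\rho^l,\qquad\|G_l'(x)\|_{2\to2}\le C\rho^l .
$$
Expanding near $\zeta=0$ shows that $G_l=\sum_{j\le l}([\zeta^l]\varphi^j)\Phi_j$, so $P_q=\sum_{l\le q}G_l$. Since $G(1,\mu)=\theta$, both claims follow by summing geometric series. ∎

**Lemma 4.** Let $f$ be a real polynomial on $\mathbb R^n$ of degree at most $q\le m/2$. Suppose $\|\nabla f(x)\|_2\le\Lambda$ for all complex $x$ with $\|x-\mu\|_\infty\le b$. Then
$$
U=\sum_{j=0}^q\frac1{j!\,(m)_j}\sum_{t_1,\dots,t_j\text{ distinct}}\nabla^jf(0)[X_{t_1},\dots,X_{t_j}]
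$$
has mean $f(\mu)$, and
$$
\operatorname{Var}U\le\Lambda^2\,\frac nm\max\Big\{1,\frac{qn}{b^2m}\Big\}^{q-1}.
$$

*Proof.* Substitute $X_t=\mu+\xi_t$ and use multilinearity. This gives the decomposition of Hoeffding (1948),
$$
U=f(\mu)+\sum_{j=1}^q\frac1{(m)_j}\sum_{t_1<\dots<t_j}\nabla^jf(\mu)[\xi_{t_1},\dots,\xi_{t_j}],
$$
whose summands are centered and uncorrelated. Write $f(\mu+x)=\sum_af_ax^a$ in multi-index notation. By (3),
$$
\mathbb E\big(\nabla^jf(\mu)[\xi_1,\dots,\xi_j]\big)^2\le\Big(\frac n2\Big)^j\sum_{|a|=j}\frac{j!}{a!}(a!f_a)^2\le\Big(\frac n2\Big)^j(j!)^2\sum_{|a|=j}f_a^2 .
$$
Since $(m)_j\ge(m/2)^j$ and $j!\le q^{j-1}$,
$$
\operatorname{Var}U\le\sum_{j=1}^qj!\Big(\frac nm\Big)^j\sum_{|a|=j}f_a^2\le\frac nm\max\Big\{1,\frac{qn}{b^2m}\Big\}^{q-1}\sum_{a\ne0}f_a^2\,b^{2|a|-2}.
$$
By Parseval's identity, the average of $\|\nabla f(\mu+x)\|_2^2$ over the torus $|x_1|=\dots=|x_n|=b$ equals $\sum_a\|a\|_2^2f_a^2b^{2|a|-2}$. So the last sum in the display is at most $\Lambda^2$. ∎

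We turn to the lower bound. For a score $\vartheta$, write $u=\tanh(\vartheta/2)$ and $x=e^\vartheta$. In the variable $u$, model (1) becomes
$$
\mathbb P(i\text{ beats }j)=\frac{(1+u_i)(1-u_j)}{2(1-u_iu_j)}. \tag{A.1}
$$
Let $H$ be a forest, let $f$ be a polynomial with one variable for each vertex of $H$, and let $\nu$ be a finitely supported measure on scores. Define the *tree moment*
$$
F_\nu(H,f)=\int\frac{f(u)}{\prod_{ij\in E(H)}(1-u_iu_j)}\prod_{i\in V(H)}\nu(d\vartheta_i).
$$
Fix integers $r\ge2$ and $D\ge1$. Call a tree moment *basic* if $H$ is a tree with at most $r$ vertices and $f=u_o^a$ for a single vertex $o$ and some $0\le a\le D$. Up to isomorphism there are at most $4^{s-1}$ rooted trees on $s$ vertices, so the number $N$ of basic moments is at most $4^rD$. It is essential that this bound is linear in $D$.

**Lemma 5.** If $\nu_0$ and $\nu_1$ have the same basic moments, then $F_{\nu_0}(H,f)=F_{\nu_1}(H,f)$ for every tree $H$ with at most $r$ vertices and every $f$ of total degree at most $D$.

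*Proof.* We use induction on the number of vertices, the case of one vertex being immediate. Write $\Delta=F_{\nu_1}-F_{\nu_0}$. Deleting an edge $e$ splits $H$ into two smaller trees, and the integral of a monomial then factorizes. By induction, $\Delta(H-e,f)=0$ whenever $\deg f\le D$.

Multiplying the numerator by $1-u_iu_j$ deletes the edge $ij$. Hence
$$
\Delta(H,u_iu_jf)=\Delta(H,f)\qquad\text{if }ij\in E(H)\text{ and }\deg f\le D-2 .
$$
If $ij$ and $jl$ are edges, the identity $u_i-u_l=u_i(1-u_ju_l)-u_l(1-u_iu_j)$ similarly gives
$$
\Delta(H,u_if)=\Delta(H,u_lf)\qquad\text{if }\deg f\le D-1 .
$$
Now fix an edge $oo'$ and a monomial of degree at most $D$. By the second rule, each factor can be moved to whichever of $o$ and $o'$ is at even distance from it. By the first rule, factors $u_ou_{o'}$ can then be removed. What remains is a basic moment, on which $\Delta$ vanishes. ∎

In the next two lemmas $B'>0$ is fixed, and $C$ depends only on $B'$. Lemma 6 is a discrete version of the classical fact that rational functions approximate the logarithm at best geometrically.

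**Lemma 6.** Let $L\ge4$ be even, and let $1=x_1<\dots<x_L=e^{B'}$ be equally spaced. Let $Q$ be a product of at most $L/2-1$ factors $x+a$ with $a\in[1,e^{B'}]$. For every polynomial $f$ with $\deg f\le\deg Q$,
$$
\max_l\Big|\log x_l-\frac{f(x_l)}{Q(x_l)}\Big|\ge e^{-CL}.
$$

*Proof.* Let $\mathcal D$ be the divided difference at $x_1,\dots,x_L$. It annihilates polynomials of degree at most $L-2$, and it maps $1/(x+s)$ to $(-1)^{L-1}/\prod_l(x_l+s)$. We have
$$
\log x=\int_0^\infty\Big(\frac1{1+s}-\frac1{x+s}\Big)ds,
$$
and $\{Q(x)^2-Q(-s)^2\}/(x+s)$ is a polynomial in $x$ of degree less than $L-2$. Therefore
$$
|\mathcal D(Q^2\log x-Qf)|=\int_0^\infty\frac{Q(-s)^2}{\prod_l(x_l+s)}\,ds\ge2^{-L}(e^{B'}+1)^{-L},
$$
where the inequality keeps only $s\in[0,1/2]$.

On the other hand, equal spacing gives, for every function $g$,
$$
|\mathcal Dg|\le\frac{2^{L-1}}{(L-1)!}\Big(\frac{L-1}{e^{B'}-1}\Big)^{L-1}\max_l|g(x_l)|\le\Big(\frac{2e}{e^{B'}-1}\Big)^{L-1}\max_l|g(x_l)| .
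$$
Since $Q(x_l)^2\le(2e^{B'})^L$, the claim follows. ∎

**Lemma 7.** There are finitely supported probability measures $\nu_0,\nu_1$ on $[0,B']$ that have the same basic moments and satisfy
$$
\int\vartheta\,d\nu_1-\int\vartheta\,d\nu_0\ge\exp(-Cr^24^rD).
$$

*Proof.* Take the grid of Lemma 6 with $L=2(r^2N+D)+2$, and let $\chi=(\log x_1,\dots,\log x_L)$. Identify $w\in\mathbb R^L$ with the signed measure that puts mass $w_l$ at the score $\chi_l$. Let $\mathcal W$ be the probability simplex. The basic moments are homogeneous polynomials $F_1,\dots,F_N$ in $w$ of degree at most $r$, and one of them is the total mass. We will increase $\chi^\top w$ along a curve in $\mathcal W$ on which every $F_j$ is constant.

*Step 1: a starting point with few atoms.* Let $R$ be the largest rank of $(\nabla F_1,\dots,\nabla F_N)$ on $\mathbb R^L$. After relabeling, the exterior product
$$
\Gamma(w)=\nabla F_1(w)\wedge\dots\wedge\nabla F_R(w)
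$$
is not identically zero. Wherever $\Gamma(w)\ne0$, these $R$ gradients span the space $\mathcal G(w)$ spanned by all $N$ gradients. At such points, in the Euclidean norm on exterior powers,
$$
\|\Gamma(w)\wedge\chi\|=\|\Gamma(w)\|\operatorname{dist}(\chi,\mathcal G(w)). \tag{A.2}
$$

The map $\Gamma$ is a homogeneous polynomial of degree $p\le(r-1)N$. Write $\Gamma(w)=\sum\Gamma_{l_1\dots l_p}w_{l_1}\cdots w_{l_p}$ with symmetric coefficients, and let $M>0$ be their largest norm. For $w,w'\in\mathcal W$,
$$
\|\Gamma(w)\|\le M,\qquad\|\Gamma(w)-\Gamma(w')\|\le Mp\|w-w'\|_1. \tag{A.3}
$$
If $p\ge1$, apply the polarization identity to a coefficient of norm $M$:
$$
p!\,\Gamma_{l_1\dots l_p}=\sum_{\emptyset\ne E\subseteq\{1,\dots,p\}}(-1)^{p-|E|}\,|E|^p\;\Gamma\Big(\frac1{|E|}\sum_{i\in E}e_{l_i}\Big).
$$
Since $p!\ge(p/e)^p$, there is $w^0\in\mathcal W$ with at most $rN$ atoms such that $\|\Gamma(w^0)\|\ge M(2e)^{-p}$. If $p=0$, any point mass has these properties.

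*Step 2: at $w^0$, the vector $\chi$ is far from the gradients.* The derivative of a basic moment with respect to $w_l$ is a sum of terms in which one vertex is fixed at $x_l$ and the others are integrated against $w^0$. We have
$$
u=\frac{x-1}{x+1},\qquad\frac1{1-uu'}=\frac{(x+1)(x'+1)}{2(x+x')} .
$$
Both expressions are bounded as $x\to\infty$, and each vertex has fewer than $r$ neighbors. Hence every vector in $\mathcal G(w^0)$ is the restriction to the grid of a function $f/Q$, where
$$
Q(x)=(x+1)^D\prod_{l:\,w^0_l>0}(x+x_l)^r,\qquad\deg f\le\deg Q\le D+r^2N=L/2-1 .
$$
By Lemma 6 and (A.2), $\|\Gamma(w^0)\wedge\chi\|\ge M\varepsilon$ with $\varepsilon=e^{-CL}\le1$.

*Step 3: moving along the level set.* Put
$$
\varepsilon_1=\frac{\varepsilon}{2(1+B')L^{3/2}},\qquad\mathcal K=\{w\in\mathcal W:\|w-w^0\|_1\le\varepsilon_1\}.
$$
Taking the exterior product with $\chi$ multiplies norms by at most $\|\chi\|_2\le B'\sqrt L$, and $p\le L$. So (A.3) gives $\|\Gamma(w)\wedge\chi\|\ge M\varepsilon/2$ on $\mathcal K$. By (A.2) and (A.3), $\operatorname{dist}(\chi,\mathcal G(w))\ge\varepsilon/2$ there.

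On the open set $\{w:\Gamma(w)\wedge\chi\ne0\}$, let $v(w)$ be the unit vector along the projection of $\chi$ onto $\mathcal G(w)^\perp$. This vector field is smooth. Solve
$$
\dot w=v(w),\qquad w(0)=\Big(1-\frac{\varepsilon_1}4\Big)w^0+\frac{\varepsilon_1}{4L}\mathbf 1 .
$$
Every $F_j$, including the total mass, is constant along the solution. Up to time $t_*=\varepsilon_1/(4L)$ the coordinates remain nonnegative, and $\|w(t)-w^0\|_1\le\varepsilon_1/2+\sqrt L\,t_*\le\varepsilon_1$. So the solution stays in the compact set $\mathcal K$ and exists on $[0,t_*]$.

Along it, $\chi^\top\dot w=\operatorname{dist}(\chi,\mathcal G(w))\ge\varepsilon/2$. Take $\nu_0=w(0)$ and $\nu_1=w(t_*)$. Their means differ by at least $\varepsilon t_*/2\ge e^{-CL}$, and $L\le3r^24^rD$. ∎

### A.2 Proof of Theorem 2

The mean of $\hat\beta$ is $Z^\top P_q(\mu)/n$. By (2) and Lemma 3, the bias has norm at most $C\rho^q$. Each coordinate of $\hat\beta$ is the statistic $U$ of Lemma 4 for $f=z^\top P_q/n$, where $z$ is a column of $Z$. Since $\|z\|_2=\sqrt n$, Lemma 3 allows $\Lambda=C/\sqrt n$. Summing the $d$ variances completes the proof. ∎

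### A.3 Proof of Theorem 3

The normalization forces $A\ge1$. Put $B'=B/(2A)$. We will choose $\eta\in(0,1]$, a fixed integer $r\ge2$ and an integer $\ell\ge1$. Let $\nu_0,\nu_1$ be given by Lemma 7 with $D=r\ell$, and let $g\ge\exp(-Cr^34^r\ell)$ be the gap between their means. Our choices will satisfy
$$
n\Big(\frac{\eta T}n\Big)^r\to0,\qquad n\Big(\frac{2eT}{n\ell}\Big)^\ell\to0,\qquad\eta g\sqrt n\to\infty. \tag{A.4}
$$
The first condition implies $\eta T/n\to0$.

*The two priors.* Split the time axis at $\lfloor T/2\rfloor$. Form a random set $S$ by including each item with $z_{i1}>0$ independently with probability $\eta$. Under prior $a\in\{0,1\}$, draw $\vartheta_i$ independently from $\nu_a$ for $i\in S$, and put $\vartheta_i=0$ otherwise. The second segment has scores $\vartheta-\bar\vartheta\mathbf 1\in\Theta_B$, so $\beta^{(2)}=Z^\top\vartheta/n$.

Let $b_a$ be the mean of $\beta^{(2)}$ under prior $a$. Independence gives
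$$
\mathbb E\|\beta^{(2)}-b_a\|_2^2\le\eta B^2d/n. \tag{A.5}
$$
Considering the first coordinate,
$$
\|b_1-b_0\|_2\ge\frac{\eta g}{n}\sum_{i:\,z_{i1}>0}z_{i1}=\frac{\eta g}{2n}\sum_i|z_{i1}|\ge\frac{\eta g}{2A}.
$$

Give the first segment the scores $Z\beta^{(2)}$ under prior 0, and $Zb_0$ under prior 1. By (2), both have range at most $2AB'=B$. Under prior 0 we always have $J=0$. Under prior 1, (A.4) and (A.5) show that with probability tending to one, $J=1$ and the model lies in $\mathcal M(\eta g/(4A))$. It therefore suffices to show that the total variation distance between the two marginal laws of the data tends to zero.

*The first segment.* The Kullback–Leibler divergence between two Bernoulli laws is at most one eighth of the squared difference of their logits. Also, $\mathbb E\{(z_{i_t}-z_{j_t})^\top v\}^2=2n\|v\|_2^2/(n-1)$. Thus one comparison satisfies
$$
\mathrm{KL}(Z\beta,Z\beta')\le\|\beta-\beta'\|_2^2/2. \tag{A.6}
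$$
Under prior 0, replace the first-segment scores by $Zb_0$. By (A.5), (A.6) and Pinsker's inequality, this changes the law of the data by $O(\sqrt{\eta T/n})=o(1)$ in total variation. After the replacement, the first segment has the same law under both priors and is independent of the second.

*The second segment.* Consider the multigraph on $S$ formed by the comparisons of this segment. Let $\mathcal E$ be the event that all its components are trees with at most $r$ vertices, and that no item takes part in more than $\ell$ comparisons of the segment.

A specified list of $s$ pairs appears at distinct times with probability at most $(4T/n^2)^s$. We take a union bound over trees on $r+1$ vertices, over cycles of length $2$ to $r$, and over items with many comparisons. With (A.4), this gives
$$
\mathbb P(\mathcal E^c)\le(r+1)^{r-1}n\Big(\frac{4\eta T}n\Big)^r+\sum_{s=2}^r\Big(\frac{4\eta T}n\Big)^s+n\Big(\frac{2eT}{n\ell}\Big)^\ell\to0 .
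$$

The set $S$ and the schedule have the same joint law under both priors. Condition on them, and suppose that $\mathcal E$ holds. Items outside $S$ have $u_i=0$. By (A.1), the conditional probability of any sequence of outcomes under prior $a$ is therefore
$$
2^{-\lceil T/2\rceil}\prod_HF_{\nu_a}\Big(H,\ \prod_{i\in V(H)}(1+u_i)^{W_i}(1-u_i)^{L_i}\Big).
$$
Here $H$ runs over the components, and $W_i$ and $L_i$ count the wins and losses of item $i$ in the segment. Each polynomial has degree at most $r\ell=D$. By Lemma 5, this probability does not depend on $a$. So the total variation distance on the second segment is at most $\mathbb P(\mathcal E^c)\to0$.

*Choice of parameters.* In case (a), take $\eta=1$ and $r=\ell=\lceil2/\gamma\rceil$. Then $g$ is a positive constant and (A.4) holds. The claim follows for $c\le g/(4A)$.

In case (b), take $\eta=n^{-\gamma/3}$, $r=\lceil6/\gamma\rceil$ and $\ell=\lceil\sigma\log n\rceil$, where $\sigma>0$ satisfies $Cr^34^r\sigma<\gamma/3$. Then $g\ge n^{-\gamma/3}$ for large $n$, and the first and third conditions in (A.4) hold. If $c\le\sigma e^{-2/\sigma}/(2e)$, then $(2eT/(n\ell))^\ell\le n^{-2}$, which gives the second. Finally, $\eta g/(4A)\ge n^{-\gamma}$ for large $n$. ∎

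### A.4 Proofs of the Propositions

*Proof of Proposition 1.* Use the blocks of Algorithm 1 with $m=\lfloor\epsilon_\lambda T/3\rfloor$. For two distinct blocks with observations $X_t$ and $X_t'$, let
$$
Y=\frac1{n\,m(m-1)}\sum_{s\ne t}(X_s-X_s')^\top(X_t-X_t').
$$
Suppose the blocks have constant scores $\theta$ and $\theta'$. By (3),
$$
\mathbb EY=\frac{\|\Psi(\theta)-\Psi(\theta')\|_2^2}{n},\qquad\operatorname{Var}Y\le\frac{4\,\mathbb EY}m+\frac{2n}{m(m-1)} .
$$
Since $h'\ge h'(B)$ on $[-B,B]$, we have $(\theta-\theta')^\top\{\Psi(\theta)-\Psi(\theta')\}\ge h'(B)\|\theta-\theta'\|_2^2$. Together with (2), this gives $\mathbb EY\ge h'(B)^2\|\beta-\beta'\|_2^2$.

Reject if $Y\ge h'(B)^2\kappa^2/2$ for some pair of blocks. The number of pairs is bounded. If $K=0$, every pair has $\mathbb EY=0$. If $J\ge1$, some pair of blocks with constant scores has $\mathbb EY\ge h'(B)^2\kappa^2$. Chebyshev's inequality completes the proof. ∎

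*Proof of Proposition 2.* Call a block *pure* if it lies within one segment. By Markov's inequality, with the stated probability every pure block has estimation error at most $\kappa/16$. We work on this event.

Let $k(l)$ be the segment containing time $lm$. Segments have length at least $3m$, so at least one of $I_l$ and $I_{l+1}$ lies within segment $k(l)$. Hence every kept index satisfies
$$
\|\hat\beta_l-\beta^{(k(l))}\|_2\le3\kappa/16 .
$$
Each segment contains two adjacent blocks, and the first of them is kept. So successive kept indices satisfy $k(l')\in\{k(l),k(l)+1\}$. Their estimates differ by at most $3\kappa/8$ if the two coefficient vectors agree, and by at least $5\kappa/8$ otherwise. Thus the algorithm reports exactly one interval for each covariate change point, and that interval contains no other change point.

If an index $j$ is not kept, then $((j-1)m,(j+1)m)$ contains a change point. If this held for three consecutive indices, the spacing of $3m$ would force the three change points to coincide. That is impossible, because the first and third intervals are disjoint. Hence $l'-l\le3$. ∎

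*Proof of Proposition 3.* For given $x$, the vectors $\Phi_j(x)$ are the coefficients of the power series $\phi(s)$ that solves $\Psi(\phi(s))=sx$. The map $\phi-2\Psi(\phi)$ has no terms of degree below three. So $q$ iterations of $\phi\leftarrow2sx+\phi-2\Psi(\phi)$ modulo $s^{q+1}$, started at zero, give the first $q$ coefficients. This proves the operation count.

Cauchy's estimate and Lemma 2 give $\|\Phi_j(x)\|_\infty\le C(\|x\|_\infty/b)^j$. Let $Y_i$ be the number of comparisons of item $i$, and let $Y=\max_iY_i$. Then $\|\sum_tw_tX_t\|_\infty\le nY$, so
$$
\|\tilde\beta\|_2\le Cq\max\{1,\,2nY/(bm)\}^q .
$$
Each $Y_i$ is binomial with mean $2m/n$. Expand $Y_i^p$ in falling factorials and bound the Stirling numbers by $\binom pjp^{p-j}$. This gives $\mathbb EY_i^p\le(2m/n+p)^p$. Thus $\mathbb EY^{2q}\le n(2m/n+2q)^{2q}$, and $\mathbb E\|\tilde\beta\|_2^2\le nC^q(1+qn/m)^{2q}$. Given the data, the replicates are independent with mean $\hat\beta$, so the claim follows. ∎

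### A.5 Proof of Theorem 1

Let $m=\lfloor\epsilon_\lambda T/3\rfloor$, and let $\mathcal R$ be the bound in Theorem 2. Proposition 2 gives $\kappa^*=O(\sqrt{\mathcal R})$, with a constant depending only on $\epsilon_\lambda$ and $\delta$.

*Part (a).* Suppose $\liminf\log T/\log n\ge1$. For each fixed $q$, both $1/m$ and $n^{q-1}/m^q$ tend to zero, so $\limsup\kappa^*=O(\rho^q)$. Since $q$ is arbitrary, $\kappa^*\to0$.

Otherwise, $T\le n^{1-\gamma}$ along a subsequence for some $\gamma\in(0,1/2)$. Theorem 3(a) keeps $\kappa^*$ away from zero along it.

*Upper bounds in (b) and (c).* Suppose $T\ge c_1n\log n$. For large $n$ we have $T/\log T\ge c_1n/2$, and hence $m/n\ge(\epsilon_\lambda c_1/8)\log T$. With $C$ and $\rho$ from Theorem 2, choose
$$
q=\min\Big\{\Big\lfloor\frac m{Cn}\Big\rfloor,\ \Big\lceil\frac{\log T}{2\log(1/\rho)}\Big\rceil\Big\}.
$$
Then $\mathcal R=C\rho^{2q}+Cd/m$, and $q$ is at least a positive multiple of $\log T$. So $\kappa^*=O(T^{-c})$ for some $c>0$. If $c_1$ is at least a suitable constant $C_0(B,\epsilon_\lambda)$, the second entry attains the minimum, and $\mathcal R=O(1/T)$.

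*Lower bound in (b).* Suppose $T=o(n\log n)$ along a subsequence. Pass to a further subsequence on which either $T\le\sqrt n$ throughout or $T>\sqrt n$ throughout. In the first case, $\kappa^*$ stays away from zero by Theorem 3(a). In the second, Theorem 3(b) gives $\kappa^*\ge n^{-\gamma}\ge T^{-2\gamma}$ eventually, for every $\gamma\in(0,1/2)$. Either case rules out $\kappa^*=O(T^{-c})$ for every $c>0$.

*Lower bound in (c).* Let $\kappa=1/(2\sqrt T)$. Compare the model whose scores are always zero with the model whose scores jump from zero to $Z(\kappa,0,\dots,0)^\top$ after time $\lfloor T/2\rfloor$. Both belong to $\mathcal M(\kappa)$ for large $T$. By (A.6) and Pinsker's inequality, their total variation distance is at most $1/4$. Every estimator of $J$ therefore errs with probability at least $3/8>\delta$ under one of them. Hence $\kappa^*\ge1/(2\sqrt T)$. ∎
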